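# Products of tame nonconvex Bregman proximal mappings: local convergence up to the boundary for ridge kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products, in an arbitrary order, of the Bregman proximal mappings of finitely many nonnegative lower semicontinuous functions that are locally definable in a polynomially bounded o-minimal structure. The kernel $g$ is a finite sum of tame Legendre functions of affine forms. Examples are the Boltzmann–Shannon entropy and $\|x\|_p^p$, $p>1$. If the proximal parameters are bounded away from zero, we prove that every product started near a common zero in $\operatorname{dom}g$ converges. The zero may lie on the boundary of $\operatorname{dom}g$, and no convexity, regularity or transversality is assumed. In the opposite direction, on a nonpolyhedral definable closed convex cone, Bregman projections are unstable at some boundary point for every definable, continuous and strictly convex Legendre kernel. They are also unstable for the von Neumann entropy.

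*Keywords:* Bregman distance; Moreau envelope; Proximal mapping; Unrestricted products; Lipschitz stratification; o-minimal structure

## 1. Introduction

Let $g$ be a Legendre function on $\mathbb R^n$, with Bregman distance
$$D_g(w,x)=g(w)-g(x)-\langle\nabla g(x),w-x\rangle .$$
For $f:\mathbb R^n\to(-\infty,+\infty]$ and $\lambda>0$, the Moreau envelope and the proximal mapping are
$$e_\lambda f(x)=\inf_w\Big\{f(w)+\tfrac1\lambda D_g(w,x)\Big\},\qquad P_\lambda f(x)=\operatorname*{argmin}_w\Big\{f(w)+\tfrac1\lambda D_g(w,x)\Big\}.$$
For an indicator function $f=\iota_C$, the mapping $P_\lambda f$ is the Bregman projection $\Pi^g_C$.

Suppose that $f\ge0$ is convex, that $\operatorname{dom}f$ meets $\operatorname{int}(\operatorname{dom}g)$, and that $f(\bar x)=0$. Then
$$D_g(\bar x,w)+\lambda e_\lambda f(x)\le D_g(\bar x,x)\qquad\text{for }w\in P_\lambda f(x).\tag{1.1}$$
This inequality has two useful features. The function $D_g(\bar x,\cdot)$ does not depend on $f$, so different proximal mappings can be composed. Also, $\bar x$ may lie on the boundary of $\operatorname{dom}g$. These features underlie Bregman's projection method [1], Csiszár's iterated $I$-projections [2], projections in arbitrary order [3], and Bregman monotone algorithms [4].

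Kan and Song [5] studied $e_\lambda f$ and $P_\lambda f$ for nonconvex $f$. For a 1-coercive $g$ and $\lambda$ below the threshold of prox-boundedness, they showed that $P_\lambda f$ is single valued exactly when $\lambda f+g$ is essentially strictly convex. They then considered the computation of fixed points when $\lambda f+g$ is convex. In general $P_\lambda f$ is set valued and (1.1) is false. We ask for which kernels there is a substitute for (1.1) that keeps both features.

Earlier work treats parts of this question.

- For Euclidean alternating projections between two sets, local linear convergence holds under transversality [6,7]. For bounded semialgebraic sets without transversality, subsequential convergence is proved in [7]. Convergence of the whole sequence under an additional Hölder regularity is proved in [8].
- Nonconvex Bregman proximal mappings are studied under relative prox-regularity in [9], and nonconvex alternating Bregman projections in [10].
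- For a single objective, Chen, Fan and So [11] obtain convergence of iterates, with boundary limits allowed, from a Kurdyka–Łojasiewicz property adapted to the kernel.

When several functions are used in an arbitrary order, there is no evident objective that decreases along the iteration.

We answer the question for tame data and *ridge kernels* $g(x)=\sum_jg_j(\langle a_j,x\rangle+b_j)$, as specified in Definitions 2.1 and 4.1. Let $f_1,\dots,f_m\ge0$ be tame and lower semicontinuous, with a common zero $\bar x\in\operatorname{dom}g$, and fix $\underline\lambda>0$. We construct one function $\mathcal L$, with a strict minimum at $\bar x$, such that
$$\mathcal L(w)+\lambda e_\lambda f_i(x)\le\mathcal L(x)\qquad\text{for all }i,\ \lambda\ge\underline\lambda,\ w\in P_\lambda f_i(x)\tag{1.2}$$
and all $x\in\operatorname{dom}g$ near $\bar x$. Local convergence of all products follows. Quadratic kernels are included, but our main concern is with points where $\nabla g$ blows up or $\nabla^2g$ degenerates. In particular, we obtain a local form of the theorems of Bregman and Csiszár for nonconvex tame constraints, at solutions with zero coordinates.

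Unlike (1.1), inequality (1.2) depends on the shape of $\operatorname{dom}g$. We prove that a definable closed convex cone with interior carries a definable, continuous, strictly convex Legendre kernel with stable projections if and only if it is polyhedral. Pauwels [12] showed that, on compact domains, the classical axioms for Bregman functions force polyhedrality. Our obstruction concerns the iterates themselves, and it occurs even when $D_g(\bar x,x^0)$ is arbitrarily small.

The proof of (1.2) uses Lipschitz stratifications [13–15], which were applied to subgradient sequences in [16]. We build a gradient field along which each given function $F$ has derivative $F\log(1/|F|)+O(|F|)$. The use of an Euler-type vector field attached to a singular function is reminiscent of Palamodov's work on instability of equilibria [17]. The change of variables that flattens a separable Hessian metric is standard; see [18] for such metrics.

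Section 2 gives a pointwise logarithmic Euler identity. Section 3 realizes it by a gradient field. Section 4 proves (1.2) and the convergence theorems, and Section 5 contains the negative results.

## 2. Definable sets and logarithmic derivatives

We fix a polynomially bounded o-minimal structure on the real field, to which the word *definable* refers. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure $\mathbb R_{\rm an}^{\mathbb R}$, which also contains all real powers. We use cell decomposition, monotonicity, definable choice and the Łojasiewicz inequality freely. We also use that a nonzero definable germ at $0^+$ is asymptotic to $ct^\alpha$, with $t^\alpha$ definable. See [19] for these facts.

**Definition 2.1.** A function $f:\mathbb R^n\to[0,+\infty]$ is *tame* if $\min\{f,1\}$ is definable on every bounded box. A set is tame if its indicator function is.

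The Euclidean norm is $|\cdot|$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend on the fixed data but not on the points considered. We put
$$\Lambda(t)=t\log(1/|t|),\qquad\Lambda(0)=0,\qquad\theta(t)=\int_0^t\Lambda(s)\,ds .$$

**Lemma 2.1** (See [13,14] and [15, Section 2]). *Suppose that $K\subset\mathbb R^d$ is compact and definable, and that finitely many definable subsets of $K$ are given, one of them a singleton. Then there are closed definable sets $\emptyset=X^{-1}\ne X^0\subset\dots\subset X^d=K$ with the following properties.*

(i) *$S^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Each given subset is a union of connected components of the sets $S^j$.*

(ii) *If $j\ge1$, $W$ is compact and $X^{j-1}\subset W\subset X^j$, then every $L$-Lipschitz tangent field on $W$ extends to a $CL$-Lipschitz tangent field on $K$.*

Here a field $Y$ is *tangent* if $Y(z)\in T_z:=T_zS^j$ whenever $z\in S^j$. Let $\pi_z$ be the orthogonal projector onto $T_z$, and let $\pi_z^\perp=I-\pi_z$. For $q\in S^j$ with $j\ge1$, take $W=X^{j-1}\cup\{q\}$. This shows that
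$$\text{each }\xi\in T_q\text{ is the value at }q\text{ of a tangent field with Lipschitz constant }\le\frac{C|\xi|}{\operatorname{dist}(q,X^{j-1})}.\tag{2.1}$$
Consequently,
$$\|\pi_z^\perp\pi_q\|\le\frac{C|z-q|}{\operatorname{dist}(q,X^{j-1})}\qquad(z\in K).\tag{2.2}$$
If $z\in S^j$ too, the left side equals $\|\pi_z-\pi_q\|$.

**Lemma 2.2** (See [20]). *Every bounded definable set is a finite union of definable sets $Z$ in which any two points $q,q'$ are joined by an arc in $Z$ of length at most $C|q-q'|$.*

**Lemma 2.3** (See [21]). *The domain of a positive definable function $F(x,y)$, with $y\in\mathbb R$, splits into finitely many definable sets on each of which $F(x,y)\asymp a(x)|y-\zeta(x)|^\alpha$. Here $a>0$, $\zeta$ and the power function $t^\alpha$ are definable.*

**Proposition 2.1.** *Suppose that $F_1,\dots,F_p$ are definable $C^1$ functions on a definable $C^1$ manifold $M$. Then for every $z\in M$ there is $V\in T_zM$ such that*
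$$dF_i(z)V=\Lambda(F_i(z))+O(|F_i(z)|),\qquad i=1,\dots,p.$$

**Proof.** We use induction on $d=\dim M$. For $d=0$ take $V=0$. The assertion is invariant under definable diffeomorphisms. It holds for $M$ if it holds for each member of a finite partition into definable $C^1$ manifolds. Thus we may subdivide freely and discard sets of dimension less than $d$.

Assume that $M$ is an open cell with coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. After subdividing, omitting functions that vanish identically, and replacing $F_i$ by $\pm F_i^{\pm1}$, we have $0<F_i\le1$. Write $V(F)$ for $dF\,V$. Call $V$ *adapted* to $F>0$ if $V(\log F)=-\log F+O(1)$. We need a vector adapted to all $F_i$.

*Step 1: a normal form.* If no $F_i$ depends on $y$, the induction hypothesis applies. Otherwise, after subdividing, one of the quantities $|\partial_y\log F_i|$ is everywhere positive and maximal. Take that $F_i$ as the new coordinate $y$. Then
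$$0<y\le1,\qquad|y\,\partial_y\log F_i|\le1\quad\text{for all }i.\tag{2.3}$$
Apply Lemma 2.3, and split according to whether $y<|\zeta|/2$, $|\zeta|/2\le y\le2|\zeta|$, or $y>2|\zeta|$. On a cell in the middle region, (2.3) shows that $F_i$ is comparable to its value at the midpoint of the fibre. We may therefore assume that
$$M=\{x\in B,\ y_-(x)<y<y_+(x)\},\qquad F_i=a_i(x)y^{\alpha_i}U_i(x,y),\qquad\log U_i=O(1).$$
We may also assume that all these functions are $C^1$ and that $y_-$ is identically zero or positive. Finally, each bounded function $\kappa_i=y\,\partial_y\log U_i$ may be assumed to have a fixed sign and a fixed type of monotonicity in $y$.

We take $V=(W,\Lambda(y))$. By induction, $W$ can be chosen adapted to any prescribed finite family of positive definable $C^1$ functions of $x$. We put the $a_i$ in this family. It remains to enlarge the family so that $V(\log U_i)=O(1)$. Fix $i$ and drop this index.

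*Step 2: reduction to sections.* Let $\gamma\in\{y_-,y_+\}$ be the endpoint towards which $|\kappa|$ increases, with $\gamma=y_+$ if $\kappa$ does not depend on $y$. The integral $\int|\kappa|\,dy/y$ over a fibre is uniformly bounded. Hence $\gamma>0$ and $\kappa\log(y/\gamma)=O(1)$. If $W$ is adapted to $\gamma$, then
$$V(\log U)=\langle\nabla_x\log U,W\rangle-\kappa\log y=\langle\omega(x,y),W\rangle+O(1),$$
where $\omega=\nabla_x\log U+\kappa\nabla\log\gamma$ is definable.

Let $y=s(x)$ be a definable $C^1$ section of $M$, and let $W$ also be adapted to $s$ and to $U(\cdot,s(\cdot))$. The chain rule gives $V(\log U)=O(1)$ at $(x,s(x))$. Therefore
$$\langle\omega(x,s(x)),W\rangle=O(1).\tag{2.4}$$

*Step 3: finitely many sections suffice.* The function $\tilde U(x,\tau)=U(x,(1-\tau)y_-+\tau y_+)$ is bounded and definable. Its variation in $x$ along coordinate lines is thus bounded uniformly in $\tau\in(0,1)$. By Fatou's lemma, the set of $x$ at which $|\nabla_x\tilde U|\to\infty$ as $\tau\to0$ or as $\tau\to1$ is null. It has lower dimension, and we discard it. For each remaining $x$, both $\nabla_x\tilde U$ and $\nabla_x\log((1-\tau)y_-+\tau y_+)$ are bounded in $\tau$. Hence $\Omega_x=\{\omega(x,y):(x,y)\in M\}$ is bounded.

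Subdivide $B$ so that $r=\dim\operatorname{span}\Omega_x$ is constant. Choose definable sections $s_1,\dots,s_r$ such that the $r$-volume spanned by the vectors $\omega(x,s_k(x))$ is at least half the supremum of such volumes. After a further subdivision the sections are $C^1$. By Cramer's rule, every element of $\Omega_x$ is a combination of these vectors with coefficients in $[-2,2]$. Applying (2.4) to $s_1,\dots,s_r$ gives $V(\log U)=O(1)$ on all of $M$. □

## 3. A potential whose gradient is tangent to a stratification

Let $K\subset\mathbb R^d$ be a cube centred at $0$, of diameter at most $1$, stratified as in Lemma 2.1. Apply Lemma 2.2 to $S^1,S^2,\dots,S^d$, and list the resulting pieces in this order as $Z_1,\dots,Z_\nu$. Put
$$E_{-1}=\emptyset,\qquad E_0=X^0,\qquad E_l=E_{l-1}\cup\operatorname{cl}Z_l .$$
Then $E_\nu=K$, and $Z_l\subset S^j$ implies $X^{j-1}\subset E_{l-1}\subset E_l\subset X^j$.

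For $l\ge0$, let $d_l=\operatorname{dist}(\cdot,E_l)$, and let $q_l(z)$ be a nearest point of $E_l$ to $z$. Set $d_{-1}=\max\{1,d_0\}$, which equals $1$ on $K$, and
$$\ell_l(z,h)=\log\frac{d_{l-1}(z)+h}{d_l(z)+h}\ge0 .$$
For $z,z'\in K$ with $d_{i-1}(z)>0$ we have
$$\|\pi_{z'}^\perp\pi_{q_i(z)}\|\le C\,\frac{d_i(z)+|z-z'|}{d_{i-1}(z)}.\tag{3.1}$$
This is trivial if $i=0$ or $d_i(z)\ge d_{i-1}(z)/2$. Otherwise $d_{i-1}(q_i(z))\ge d_{i-1}(z)/2$, and (2.2) applies.

The first lemma is a logarithmically weighted form of Whitney's extension construction.

**Lemma 3.1.** *Suppose that $b:E_l\to\mathbb R^d$ is Lipschitz and that $\langle b(q),q'-q\rangle=O(|q'-q|^2)$ on $E_l$. Then there is $u\in C^1(\mathbb R^d)$, smooth off $E_l$, such that $\nabla u=b$ on $E_l$ and*
$$\nabla u(z')-\nabla u(z)=\ell_l(z,h)\,\pi^\perp_{q_l(z)}(z'-z)+O(h),\qquad h=|z'-z|>0 .$$

**Proof.** Write $\delta=d_l$, $\rho=d_{l-1}$ and $\ell=\ell_l$. For $q,q'\in E_l\setminus E_{l-1}$,
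$$\|\pi_q-\pi_{q'}\|\le C\frac{|q-q'|}{\rho(q)},\qquad|\pi_q^\perp(q'-q)|\le C\frac{|q-q'|^2}{\rho(q)}.\tag{3.2}$$
For $l=0$ this holds because $E_0$ is finite. For $l\ge1$ the first bound follows from (2.2). The second follows by integrating (2.2) along a short arc in $Z_l$ and passing to the closure.

For $h\ge0$ with $s:=\delta(z)+h>0$, put $q=q_l(z)$ and
$$p_{z,h}(x)=\langle b(q),x-q\rangle+\tfrac12\ell(z,h)\,|\pi_q^\perp(x-q)|^2 .$$
Let $(z',h')$ be another such pair, with corresponding $s'$ and $q'$. Suppose that $|z-z'|\le4s$ and $s/4\le s'\le4s$. We claim that
$$|\nabla^k(p_{z,h}-p_{z',h'})|\le Cs^{2-k}\quad\text{on }B(z,4s),\qquad k=0,1,2.\tag{3.3}$$
Since these are quadratic polynomials, it suffices to treat $k=0$. The terms containing $b$ differ by $O(s^2)$ by hypothesis, and $\ell(z,h)-\ell(z',h')=O(1)$. If $\rho(z)\le20s$, both weights are bounded and (3.3) follows. Otherwise $q,q'\notin E_{l-1}$. By (3.2), the squared norms then differ by $O(s^3/\rho(z))$, while $\ell(z,h)\le\rho(z)/s$. This proves (3.3).

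Take a Whitney partition of unity $\{\chi_i\}$ on $\mathbb R^d\setminus E_l$ [22, Chapter VI]. Its supports have bounded overlap and lie in balls $B(z_i,\delta(z_i)/2)$, and $|\nabla^k\chi_i|\le C\delta(z_i)^{-k}$ for $k\le2$. Put $u=\sum_i\chi_ip_{z_i,0}$ off $E_l$, and $u=0$ on $E_l$. By (3.3),
$$|\nabla^k(u-p_{z,0})(z)|\le C\delta(z)^{2-k},\qquad k=0,1,2.\tag{3.4}$$
As $z\to q_0\in E_l$ we have $\delta(z)\ell(z,0)\to0$. Hence $u(z)=\langle b(q_0),z-q_0\rangle+o(|z-q_0|)$ and $\nabla u(z)\to b(q_0)$. Thus $u$ is $C^1$ and $\nabla u=b$ on $E_l$.

Now let $h=|z'-z|$. If $h\le\delta(z)/2$, then (3.3) and (3.4) give $\nabla^2u=\nabla^2p_{z,h}+O(1)$ on $[z,z']$, and we integrate.

If $h>\delta(z)/2$, let $x\in\{z,z'\}$, so that $\delta(x)\le3h$. For $x\notin E_l$ we have $0\le\ell(x,0)-\ell(x,h)\le h/\delta(x)$. Thus (3.4) gives $\nabla u(x)=\nabla p_{x,h}(x)+O(h)$, and this also holds for $x\in E_l$. By (3.3), $\nabla u(x)=\nabla p_{z,h}(x)+O(h)$. Subtracting the relations for $x=z'$ and $x=z$ completes the proof. □

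**Theorem 3.1.** *For each $l\in\{0,\dots,\nu\}$ there is $\Psi_l\in C^1(\mathbb R^d)$, smooth off $E_l$, whose gradient is tangent on $E_l$ and satisfies*
$$\nabla\Psi_l(z')-\nabla\Psi_l(z)=\sum_{i=0}^l\ell_i(z,h)\,\pi^\perp_{q_i(z)}(z'-z)+O(h),\qquad h=|z'-z|>0.\tag{3.5}$$

**Proof.** For $l=0$ use Lemma 3.1 with $b=0$. Suppose that $\Psi_{l-1}$ has been constructed and that $Z_l\subset S^j$. Put $v=\nabla\Psi_{l-1}$ and $w(z)=\pi_z^\perp v(z)$. We show that Lemma 3.1 applies to $b=-w$.

Let $\mathcal T(z)\subset T_z$ be the set of values at $z$ of 1-Lipschitz tangent fields on $K$. It is convex and symmetric. Every element of $\mathcal T(z')$ lies within $|z-z'|$ of $\mathcal T(z)$.

*Step 1: increments of $v$.* Let $z,z'\in K$, $h=|z-z'|>0$ and $d_{l-1}(z)\le h$. We claim that
$$v(z)-v(z')-(z-z')\log(1/h)\in C\mathcal T(z)+O(h).\tag{3.6}$$
The weights telescope, so $\sum_{i<l}\ell_i(z,h)=\log(1/h)+O(1)$. By (3.5), it suffices to show that each vector $\tau_i=\ell_i(z,h)\pi_{q_i(z)}(z-z')$ lies in $C\mathcal T(z)+O(h)$.

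We have $\tau_0=0$, and $\tau_i=O(h)$ if $d_{i-1}(z)\le2(d_i(z)+h)$. In the remaining case,
$$d_{i-1}(q_i(z))\ge\tfrac12d_{i-1}(z),\qquad|\tau_i|\le\frac{h\,d_{i-1}(z)}{d_i(z)+h}.$$
By (2.1), $\tau_i$ is the value at $q_i(z)$ of a tangent field with Lipschitz constant at most $Ch/(d_i(z)+h)\le C$. The value of this field at $z$ differs from $\tau_i$ by $O(h)$. This proves (3.6).

*Step 2: the size of $w$.* Let $S^\circ\subset S^j$ be an open definable subset, with complement of lower dimension, on which $z\mapsto\pi_z$ is $C^1$. Fix $z\in S^\circ\setminus E_{l-1}$, and set $p_0=z$ and $p_1=q_{l-1}(z)$. As long as $p_a\notin E_0$, take the index $i$ with $p_a\in E_i\setminus E_{i-1}$ and set $p_{a+1}=q_{i-1}(p_a)$. The chain ends at some $p_r\in E_0$ with $r\le l$. Put $h_a=|p_a-p_{a+1}|$.

The tuple $(p_0,\dots,p_r)$ lies in one of finitely many manifolds $S^\circ\times S^{j_1}\times\dots\times S^{j_r}$. On this manifold, apply Proposition 2.1 to the coordinates of all the differences $p_a-p_{a+1}$ and to the entries of $\pi_{p_0}$. Note that $\Lambda(t)=t\log(1/h)+O(h)$ for $|t|\le h$. We obtain $V_a\in T_{p_a}$ with
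$$V_a-V_{a+1}=(p_a-p_{a+1})\log(1/h_a)+O(h_a),\qquad\partial_{V_0}\pi=O(1),\tag{3.7}$$
where $\partial_{V_0}$ denotes the derivative at $z$ along $V_0$.

Let $\varepsilon_a=v(p_a)-V_a$. Then $\varepsilon_r=0$, since $T_{p_r}=\{0\}$. If $\varepsilon_{a+1}\in C\mathcal T(p_{a+1})$, then (3.6) and (3.7) give $\varepsilon_a\in C\mathcal T(p_a)+O(h_a)$. For $a\ge1$ the vector $\varepsilon_a$ is tangent, so the remainder $O(h_a)$ is tangent too. As $h_a\le\operatorname{dist}(p_a,X^{j_a-1})$, (2.1) then gives $\varepsilon_a\in C\mathcal T(p_a)$. Descending to $a=0$, we find
$$v(z)=V_0+Y(z)+R,\qquad|R|\le Cd_{l-1}(z),\tag{3.8}$$
where $Y$ is a $C$-Lipschitz tangent field. By continuity,
$$|w|\le Cd_{l-1}\quad\text{on }S^j.\tag{3.9}$$

*Step 3: the derivative of $w$.* For the same $z$ and a unit vector $\xi\in T_z$,
$$\partial_\xi w=\pi_z^\perp\,\partial_\xi v+(\partial_\xi\pi^\perp)\,v(z).$$
Let $h\to0$ in (3.5) and use $\pi_z^\perp\xi=0$. This gives
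$$\pi_z^\perp\,\partial_\xi v=-\sum_{i<l}\log\frac{d_{i-1}(z)}{d_i(z)}\,\pi_z^\perp\pi_{q_i(z)}\xi+O(1),$$
which is bounded by (3.1). For the second term we treat the three parts of (3.8) separately.

- By symmetry of the second fundamental form, $(\partial_\xi\pi^\perp)V_0=(\partial_{V_0}\pi^\perp)\xi$. This is bounded by (3.7).
- Since $(\pi^\perp_{z'}-\pi^\perp_z)Y(z)=\pi^\perp_{z'}(Y(z)-Y(z'))$, the vector $(\partial_\xi\pi^\perp)Y(z)$ is bounded.
- By (2.2), $\|\partial_\xi\pi^\perp\|\le C/d_{l-1}(z)$, so $(\partial_\xi\pi^\perp)R$ is bounded.

Thus $w$, which is locally Lipschitz on $S^j\setminus E_{l-1}$, has uniformly bounded derivative almost everywhere there. It is continuous on $S^j$ and vanishes on $E_{l-1}$. Hence its increment along any arc in $S^j$ is at most $C$ times the length of the arc.

*Step 4: conclusion.* By Lemma 2.2, $w$ is Lipschitz on $Z_l$. For a short arc $\gamma\subset Z_l$ from $q$ to $q'$ we have $w(\gamma)\perp\gamma'$, so
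$$\langle w(q),q'-q\rangle=\int\langle w(q)-w(\gamma),\gamma'\rangle=O(|q-q'|^2).$$
Both estimates extend by continuity to pairs in $E_l\setminus E_{l-1}$. If one of the two points lies in $E_{l-1}$, they follow from (3.9). So Lemma 3.1 with $b=-w$ gives a function $u$, and $\Psi_l=\Psi_{l-1}+u$ has the required properties. □

**Theorem 3.2.** *Suppose that $M_1,\dots,M_p\subset\mathbb R^N$ are bounded definable $C^1$ submanifolds and that $f_k:M_k\to[0,1]$ are definable and $C^1$. Then there are a cube $W$ centred at $0$ and a $C^1$ function $\psi$ with $\psi(0)=0$ such that the following hold on $W$.*

(i) *If $u\in M_k$, then $\nabla\psi(u)\in T_uM_k$ and $df_k(u)\nabla\psi(u)=\Lambda(f_k(u))+O(f_k(u))$.*

(ii) *$\partial_j\psi(u)=\Lambda(u_j)+O(|u_j|)$ for $j=1,\dots,N$.*

(iii) *The function $\psi(u)-\sum_j\theta(u_j)+C|u|^2$ is convex.*

**Proof.** We first write each $f_k$ as a quotient of Lipschitz functions. Let $\delta=\min\{1,\operatorname{dist}(\cdot,\operatorname{cl}M_k\setminus M_k)\}$. On the compact set $M_k\cap\{\delta\ge t\}$, the function $f_k$ is Lipschitz. Its best constant is definable in $t$, so it is at most $Ct^{-a}$ for some integer $a\ge1$. If $u,u'\in M_k$ and $\delta(u)\le\delta(u')$, then
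$$|(f_k\delta^a)(u)-(f_k\delta^a)(u')|\le\delta(u)^a|f_k(u)-f_k(u')|+|\delta(u)^a-\delta(u')^a|\le C|u-u'|.$$
McShane's formula extends $f_k\delta^a$ to a definable Lipschitz function on $\mathbb R^N$. Let $\mathcal F$ consist of these extensions, the functions $\delta^a$, and the coordinates $u_j$.

Take a cube $K=W\times[-r,r]\subset\mathbb R^{N+1}$ of diameter at most $1$. Multiply the members of $\mathcal F$ by a small constant so that their graphs over $W$ lie in $K$. This does not affect (3.12) below. Stratify $K$ compatibly with $\{0\}$, these graphs, the coordinate hyperplanes, and the sets $(M_k\cap W)\times\{0\}$.

Put $\Psi=\Psi_\nu$ and $\psi(u)=\Psi(u,0)-\Psi(0)$. Tangency gives $\nabla\Psi(u,0)=(\nabla\psi(u),0)$, and $\nabla\psi(u)\in T_uM_k$ for $u\in M_k$.

For $z\in K$ and $d_i(z)\le s<d_{i-1}(z)$, write $\pi_{(s)}=\pi_{q_i(z)}$ and $\epsilon(s)=s/d_{i-1}(z)$. Then (3.5) reads
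$$\nabla\Psi(z')-\nabla\Psi(z)=\int_0^1\pi^\perp_{(s)}(z'-z)\,\frac{ds}{s+h}+O(h).\tag{3.10}$$
The basis vector $\mathbf e_j$ is orthogonal to the tangent space at $z-z_j\mathbf e_j$. Applying (3.1) at that point, we obtain the first of the bounds
$$|\pi_{(s)}\mathbf e_j|\le C\epsilon(s)\quad\text{if }|z_j|\le s,\qquad\qquad\int_0^1\frac{\epsilon(s)}{s+h}\,ds\le\nu+1.\tag{3.11}$$
The second is immediate from the definition of $\epsilon$.

For $F\in\mathcal F$, take $z=(u,0)$ and $z'=(u,F(u))$. By (3.10) and (3.11),
$$\nabla\Psi(z')=\big(\nabla\psi(u),\Lambda(F(u))\big)+O(|F(u)|).$$
This vector is tangent to a submanifold of the graph of $F$. The directional derivative $F'(u;\cdot)$ exists by definability and is Lipschitz. Hence
$$F'(u;\nabla\psi(u))=\Lambda(F(u))+O(|F(u)|).\tag{3.12}$$
This gives (ii). Where $f_k>0$, we obtain (i) by subtracting the logarithmic derivative of $\delta^a$ from that of $f_k\delta^a$. Where $f_k=0$, we have $df_k=0$.

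For (iii), let $u,u+\Delta\in W$ and $h=|\Delta|$, and identify these vectors with their images in $\mathbb R^N\times\{0\}$. Let $J_s$ be the projector onto the coordinates $j$ with $|u_j|\le s$. By (3.11), $|J_s\Delta|\le|\pi_{(s)}^\perp\Delta|+C\epsilon(s)h$. Hence $|J_s\Delta|^2\le|\pi^\perp_{(s)}\Delta|^2+C\epsilon(s)h^2$, and (3.10) yields
$$\langle\nabla\psi(u+\Delta)-\nabla\psi(u),\Delta\rangle\ge\sum_j\Delta_j^2\log\frac1{|u_j|+h}-Ch^2 .$$
Considering the cases $|u_j|\le2h$ and $|u_j|>2h$, one also has
$$\Lambda(u_j+\Delta_j)-\Lambda(u_j)=\Delta_j\log\frac1{|u_j|+h}+O(h).$$
So the function in (iii) has a monotone gradient when $C$ is large. □

## 4. Convergence of products of the proximal mappings $P_\lambda f_i$

**Definition 4.1** (*Ridge kernel*). A Legendre function $h$ on $\mathbb R$ is a *tame Legendre function* if $h'$ is locally absolutely continuous on $\operatorname{int}(\operatorname{dom}h)$ and $h''=(\varphi')^2$ almost everywhere. Here $\varphi:\operatorname{dom}h\to\mathbb R$ is required to be continuous, strictly increasing, and definable near each point of $\operatorname{dom}h$.

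A *ridge kernel* is a function
$$g(x)=\sum_{j=1}^Ng_j(A_jx),\qquad A_jx=\langle a_j,x\rangle+b_j,$$
where the $g_j$ are tame Legendre functions, the $a_j$ are nonzero and span $\mathbb R^n$, and some $x$ satisfies $A_jx\in\operatorname{int}(\operatorname{dom}g_j)$ for all $j$.

**Example 4.1.** In $\mathbb R^{\mathbb R}_{\rm an}$, the following are tame Legendre functions: $t\log t-t$, $-t^p$ for $0<p<1$, $|t|^p$ for $p>1$, $e^t$, and $-\log t$. Hence the Boltzmann–Shannon, Fermi–Dirac and Burg entropies are ridge kernels. So are $\|x\|_p^p$ for $p>1$, and $\sum_j(A_jx)\log(A_jx)$ on a polytope with interior.

For $x\in\operatorname{int}(\operatorname{dom}g)$ we have $D_g(w,x)=\sum_jD_{g_j}(A_jw,A_jx)$. A nonconvex proximal step may reach the boundary, so we extend this formula to all $x\in\operatorname{dom}g$. We use the usual convention for relative entropy: if $t$ is an endpoint of $\operatorname{dom}g_j$, then $D_{g_j}(t,t)=0$ and $D_{g_j}(s,t)=+\infty$ for $s\ne t$.

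With $\varphi_j$ as in Definition 4.1, put
$$\Phi(x)=(\varphi_j(A_jx))_{j=1}^N,\qquad H(x,y)=|\Phi(x)-\Phi(y)|.$$
Then $H$ is a metric inducing the usual topology of $\operatorname{dom}g$. For the Boltzmann–Shannon entropy, $H(x,y)=2|\sqrt x-\sqrt y|$ is a multiple of the Hellinger distance.

**Lemma 4.1.** *Suppose that $h$ is a tame Legendre function, $0\in\operatorname{dom}h$ and $\varphi(0)=0$. For $s,t\in\operatorname{dom}h$ near $0$ with $D:=D_h(s,t)<\infty$, put $u=\varphi(t)$, $u'=\varphi(s)$, $\Delta=u-u'$, and*
$$\xi=\frac{h'(t)-h'(s)}{\varphi'(s)}\quad\text{if }s\ne0,\qquad\xi=0\quad\text{if }s=0.$$

(i) *We have $\Delta^2+|u'(\xi-\Delta)|\le CD$ and $D_h(0,t)\le Cu^2$.*

(ii) *For every $\mu>0$, we have $\theta(u)-\theta(u')-\xi\Lambda(u')\ge\mu D$ if $s,t$ are close enough to $0$.*

**Proof.** On each side of $0$ contained in $\operatorname{dom}h$, and close to $0$, the function $\varphi$ is $C^2$ and $\varphi'>0$. There $|\varphi(\tau)|\sim c|\tau|^\alpha$ for some $\alpha>0$. Put $\sigma=\varphi/\varphi'$ and $\sigma(0)=0$. By definability and l'Hôpital's rule, $\sigma(\tau)/\tau$ and $\sigma'(\tau)$ tend to $1/\alpha$. Thus $\sigma$ is continuous, and $c\le\sigma'\le C$ off $0$.

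Let $\eta$ be a $C^1$ function with $\eta'(0)=0$. Put $\omega=\eta'(\varphi)/\varphi'$ and $\omega(0)=0$. Then
$$D=\int_s^t(\tau-s)\varphi'(\tau)^2\,d\tau,\qquad\eta(u)-\eta(u')-\xi\eta'(u')=\int_s^t(\omega(\tau)-\omega(s))\varphi'(\tau)^2\,d\tau.\tag{4.1}$$

With $\chi=\varphi^{-1}$, the first identity becomes
$$D=\int_{u'}^u\frac{\chi(r)-\chi(u')}{\chi'(r)}\,dr .$$
Consider the quarter of the interval between $u'$ and $u$ that is adjacent to the endpoint of larger modulus. On it $|r|$ varies by a factor of at most $2$, so $\chi'$ varies by a bounded factor. This quarter contributes at least $c\Delta^2$ to $D$. Hence $\Delta^2\le CD$.

For $\eta(r)=r^2/2$ we have $\omega=\sigma$, and (4.1) gives
$$cD\le\tfrac12\Delta^2-u'(\xi-\Delta)\le CD .$$
This completes the proof of (i). For $\eta=\theta$, the function $\omega=\sigma\log(1/|\varphi|)$ is continuous. Its derivative $\omega'=\sigma'\log(1/|\varphi|)-1$ tends to $+\infty$ at $0$. So (4.1) gives (ii). □

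Apply part (i) to each $g_j$, and use the convexity of $D_{g_j}(\cdot,t)$. For $x,\bar x\in\operatorname{dom}g$ we obtain
$$x\to\bar x\ \Longrightarrow\ D_g(\bar x,x)\to0;\qquad\quad x\to\bar x,\ D_g(w,x)\to0\ \Longrightarrow\ w\to\bar x.\tag{4.2}$$

**Theorem 4.1.** *Suppose that $g$ is a ridge kernel and that $f_1,\dots,f_m:\mathbb R^n\to[0,+\infty]$ are tame and lower semicontinuous, with a common zero $\bar x\in\operatorname{dom}g$. Let $\underline\lambda>0$. Then there are a neighbourhood $U$ of $\bar x$ in $\operatorname{dom}g$, with compact closure in $\operatorname{dom}g$, and a continuous function $\mathcal L:\operatorname{cl}U\to[0,\infty)$ vanishing only at $\bar x$, such that the following hold.*

(i) *$\mathcal L(x)=\frac12r^2\log(1/r)+O(r^2)$, where $r=H(x,\bar x)$.*

(ii) *For $x\in U$, $\lambda\ge\underline\lambda$ and every $i$, the set $P_\lambda f_i(x)$ is a nonempty subset of $U$, and*
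$$\mathcal L(w)+\lambda e_\lambda f_i(x)\le\mathcal L(x)\qquad\text{for all }w\in P_\lambda f_i(x).$$

**Proof.** After translations, $A_j\bar x=0$ and $\Phi(\bar x)=0$. Let $U_0$ be a compact definable neighbourhood of $\bar x$ in $\operatorname{dom}g$ on which $\Phi$ is definable. Put $\tilde f_i=f_i\circ\Phi^{-1}$. Partition each set $\Phi(U_0\cap\{f_i<1\})$ into definable $C^1$ manifolds on which $\tilde f_i$ is $C^1$ and every coordinate has constant sign ($+$, $-$ or $0$). Let $\psi$ be given by Theorem 3.2 for all these manifolds and functions, and set $\mathcal L=\psi\circ\Phi$.

Integrating Theorem 3.2(ii) gives
$$\psi(u)=\sum_j\theta(u_j)+O(|u|^2)=\tfrac12|u|^2\log(1/|u|)+O(|u|^2),$$
which is (i).

The set $\{w:\lambda f_i(w)+D_g(w,x)\le D_g(\bar x,x)\}$ is closed and contains $\bar x$. By (4.2), it shrinks to $\bar x$ as $x\to\bar x$, uniformly in $i$ and $\lambda$. So $P_\lambda f_i(x)\ne\emptyset$ for $x$ near $\bar x$. Each $w\in P_\lambda f_i(x)$ is near $\bar x$, and $f_i(w)\le D_g(\bar x,x)/\underline\lambda$ is small.

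Fix such a $w$. Put $u=\Phi(x)$, $u'=\Phi(w)$, $\Delta=u-u'$ and $v=\nabla\psi(u')$. Let $\xi_j$ be as in Lemma 4.1 for $h=g_j$, $s=A_jw$ and $t=A_jx$.

The manifold of the partition containing $u'$ contains a $C^1$ curve through $u'$ with velocity $v$. Along this curve, the coordinates that vanish at $u'$ remain zero. The terms of $\lambda f_i+D_g(\cdot,x)$ are therefore either constant or differentiable along the corresponding curve through $w$. Since $w$ is a minimizer,
$$\langle\xi,v\rangle=\lambda\,d\tilde f_i(u')v\ge\lambda f_i(w).\tag{4.3}$$
The inequality follows from Theorem 3.2(i), because $f_i(w)$ is small.

By Theorem 3.2(iii),
$$\psi(u)-\psi(u')-\langle v,\Delta\rangle\ge\sum_j\big[\theta(u_j)-\theta(u'_j)-\Lambda(u'_j)\Delta_j\big]-C|\Delta|^2 .$$
Subtract $\langle v,\xi-\Delta\rangle$, and use Theorem 3.2(ii) and then Lemma 4.1:
$$\begin{aligned}\psi(u)-\psi(u')-\langle v,\xi\rangle&\ge\sum_j\big[\theta(u_j)-\theta(u'_j)-\Lambda(u'_j)\xi_j\big]-C\sum_j\big[\Delta_j^2+|u'_j(\xi_j-\Delta_j)|\big]\\&\ge(\mu-C')\,D_g(w,x).\end{aligned}$$
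The constant $C'$ does not depend on $\mu$. Take $\mu=C'+1$. Together with (4.3), this gives
$$\mathcal L(x)-\mathcal L(w)\ge\lambda f_i(w)+D_g(w,x)=\lambda e_\lambda f_i(x)$$
for $x$ close enough to $\bar x$. A sufficiently small sublevel set of $\mathcal L$ near $\bar x$ serves as $U$. □

**Algorithm 1.**

*Step 0.* Choose $x^0\in\operatorname{dom}g$ and $\underline\lambda>0$, and set $k=0$.

*Step 1.* Choose any $i_k\in\{1,\dots,m\}$, any $\lambda_k\ge\underline\lambda$, and any $x^{k+1}\in P_{\lambda_k}f_{i_k}(x^k)$.

*Step 2.* Increase $k$ by one and return to Step 1.

The *residual* of step $k$ is
$$r_k=\lambda_ke_{\lambda_k}f_{i_k}(x^k)=\lambda_kf_{i_k}(x^{k+1})+D_g(x^{k+1},x^k).$$

**Theorem 4.2.** *Suppose that $g$ is a ridge kernel and that $f_1,\dots,f_m\ge0$ are tame and lower semicontinuous. Suppose that a sequence generated by Algorithm 1 has a cluster point $x^*\in\operatorname{dom}g$ and that $r_k\to0$. Then $x^k\to x^*$, $\sum_kr_k<\infty$, and $f_i(x^*)=0$ for every index $i$ chosen infinitely often.*

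**Proof.** Let $I=\{i:f_i(x^*)=0\}$. Suppose that $x^k\to x^*$ along a subsequence on which $i_k=i$ is constant. Then $x^{k+1}\to x^*$ by (4.2), and $f_i(x^{k+1})\to0$. Lower semicontinuity gives $i\in I$. Hence there are $k_0$ and a neighbourhood $U'$ of $x^*$ such that $i_k\in I$ whenever $k\ge k_0$ and $x^k\in U'$.

Apply Theorem 4.1 at $x^*$ to the functions $f_i$ with $i\in I$. For small $c>0$, the neighbourhood $\{x\in U:\mathcal L(x)<c\}$ lies in $U'$. The sequence enters it at some $k\ge k_0$ and, by Theorem 4.1(ii), never leaves it. These neighbourhoods shrink to $x^*$, so $x^k\to x^*$. For large $k$ we then have $i_k\in I$ and $r_k\le\mathcal L(x^k)-\mathcal L(x^{k+1})$. □

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, $\bar x$ has a neighbourhood in $\operatorname{dom}g$ with the following property. For every $x^0\ne\bar x$ in it, Algorithm 1 is well defined, and whatever choices are made in Step 1:*

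(i) *$\sum_kr_k\le\mathcal L(x^0)$;*

(ii) *$x^k$ converges to a point of $\operatorname{dom}g$ at which every $f_i$ chosen infinitely often vanishes;*

(iii) *for all $k$,*
$$H(x^k,\bar x)\le\Big(1+\frac{C}{\log(1/H(x^0,\bar x))}\Big)H(x^0,\bar x).$$

**Proof.** By Theorem 4.1, a sequence started in $U$ stays in $U$ and satisfies (i). It has a cluster point in $\operatorname{dom}g$, so Theorem 4.2 gives (ii).

Put $r=H(x^0,\bar x)$ and $s=H(x^k,\bar x)$. Both are small when $x^0$ is close to $\bar x$. From $\mathcal L(x^k)\le\mathcal L(x^0)$ we get
$$s^2\big(\log(1/s)-C_0\big)\le r^2\big(\log(1/r)+C_0\big).$$
The left side is increasing for small $s$. It exceeds the right side at $s=(1+C/\log(1/r))r$ when $C$ is large and $r$ is small. This gives (iii). □

**Corollary 4.1.** *Suppose that $C_1,\dots,C_m\subset\mathbb R^n_+$ are closed tame sets and that $\bar x\in\bigcap_iC_i$, where $\bar x$ may have zero coordinates. Let $x^0\in\mathbb R^n_+$ be close enough to $\bar x$, let every index occur infinitely often in $\{i_k\}$, and let*
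$$x^{k+1}\in\operatorname*{argmin}_{w\in C_{i_k}}\sum_j\Big(w_j\log\frac{w_j}{x_j^k}-w_j+x_j^k\Big).$$
*Then $x^k$ converges to a point of $\bigcap_iC_i$.*

**Proof.** Apply Theorem 4.3 to the Boltzmann–Shannon entropy and $f_i=\iota_{C_i}$. If $x^0=\bar x$, the sequence is constant. □

**Remark 1.** In $\mathbb R^{\mathbb R}_{\rm an}$, the corollary covers all closed semialgebraic statistical models on a finite sample space. It also covers closures of exponential families on such a space, with arbitrary real sufficient statistics. By Theorem 4.3(iii), the Hellinger distance to $\bar x$ never exceeds its initial value by more than a factor that tends to $1$ as $x^0\to\bar x$.

## 5. Stability and the polyhedrality of $\operatorname{dom}g$

**Definition 5.1** (*Stability*). A Legendre function $g$ is *stable* at $\bar x\in\operatorname{dom}g$ if, for all closed definable sets $C_1,\dots,C_m$ containing $\bar x$ and every $r>0$, there is $\delta>0$ with the following property. Whenever $x^0,\dots,x^k\in\operatorname{int}(\operatorname{dom}g)$ satisfy $D_g(\bar x,x^0)<\delta$ and $x^{l+1}\in\bigcup_i\Pi^g_{C_i}(x^l)$ for $l<k$, we have $|x^k-\bar x|<r$.

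For a ridge kernel, $D_g(\bar x,x)\to0$ implies $x\to\bar x$. Indeed, $D_{g_j}(s,t)$ increases strictly as $t$ moves away from $s$. By Theorem 4.3, a ridge kernel is therefore stable at every point of its domain.

**Theorem 5.1.** *Suppose that $K\subset\mathbb R^n$ is a definable closed convex cone with nonempty interior. Then the following statements are equivalent.*

(i) *$K$ is polyhedral.*

(ii) *Some definable Legendre function with domain $K$, continuous and strictly convex on $K$, is stable at every point of $K$.*

*If $K$ is not polyhedral, then for every such function stability fails already for two arcs.*

**Proof.** (i) ⇒ (ii). Write $K=\{x:\langle a_j,x\rangle\ge0\text{ for all }j\}$ with $a_j\ne0$. The function $\frac12|x|^2-\sum_j\sqrt{\langle a_j,x\rangle}$ is a semialgebraic ridge kernel with the required properties.

(ii) ⇒ (i). Suppose that $K$ is not polyhedral. Let $g$ be any definable Legendre function with domain $K$ that is continuous and strictly convex on $K$.

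*Step 1: the geometry.* The $C^3$ locus of $\partial K$ is dense in $\partial K$ and has finitely many components. If its second fundamental form vanished identically, $\partial K$ would lie in finitely many supporting hyperplanes, and $K$ would be polyhedral. Hence this locus contains a definable $C^3$ curve $\gamma$ with nonzero normal curvature at $\bar x=\gamma(0)$. Necessarily $\bar x\ne0$.

Let $\mathbf n(a)$ be the outer unit normal at $\gamma(a)$. It is also the normal along the ray through $\gamma(a)$. For small $a,a'$, Taylor's formula gives
$$-\langle\mathbf n(a),\gamma(a')\rangle\asymp(a-a')^2.\tag{5.1}$$
Each boundary point near $\bar x$ is touched from inside $K$ by a ball of a fixed small radius $r_0$.

On $K\cap\bar B(\bar x,1)$, the Łojasiewicz inequality gives $\epsilon\in(0,1)$ such that, for interior points $x$,
$$|g(z)-g(z')|\le C|z-z'|^\epsilon,\qquad D_g(w,x)\ge c|w-x|^{1/\epsilon},\qquad1+|\nabla g(x)|\ge c\operatorname{dist}(x,\partial K)^{-\epsilon}.\tag{5.2}$$
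For the second bound, use $D_g(w,x)\ge g(w)+g(x)-2g(\frac{w+x}2)$ and strict convexity. For the third, note that $1/(1+|\nabla g|)$ extends continuously by zero to $\partial K$.

Choose integers $M$ and $L$ with $\epsilon(\epsilon M-2)\ge2$ and $\epsilon L\ge4M+2$. For a small $t_0>0$, let $C_i=x_i([0,t_0])$, where
$$x_1(t)=(1+t)\big(\gamma(t^M)-t^{2M+1}\mathbf n(0)\big),\qquad x_2(t)=(1+t)\big(\gamma(2t^M)-t^L\mathbf n(0)\big).$$
These points lie in $\operatorname{int}K$ for $t>0$, and $x_i(t)=(1+t)\bar x+O(t^2)$.

*Step 2: projection from $C_1$ onto $C_2$.* Let $x=x_1(t)$ with $t>0$ small. Suppose that $|p|=O(t^M)$ and $\langle\mathbf n(t^M),p\rangle=O(t^{2M})$. Then $x+t^2p$ lies in the inner ball at $(1+t)\gamma(t^M)$. Convexity and (5.2) give
$$\langle\nabla g(x),p\rangle\le t^{-2}\big(g(x+t^2p)-g(x)\big)\le Ct^{\epsilon M-2}.\tag{5.3}$$
By (5.1), this applies to $p=x-x_2(t)$, so $D_g(x_2(t),x)\le Ct^{\epsilon M-2}$. By (5.2), every $x_2(\tau)\in\Pi^g_{C_2}(x)$ then lies within $O(t^2)$ of $x$. Therefore
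$$\tau=t+O(t^2).\tag{5.4}$$

Inequality (5.3) also applies to $p=x/(1+t)-\bar x$. Moreover, $\langle\nabla g(x),tx\rangle\le g((1+t)x)-g(x)\to0$. Since $x-\bar x=p+tx/(1+t)$, we obtain
$$D_g(\bar x,x_1(t))\to0\qquad\text{as }t\to0.\tag{5.5}$$

*Step 3: projection from $C_2$ onto $C_1$.* Let $x=x_2(t)$, $b=(1+t)\gamma(2t^M)$ and $\mathbf n=\mathbf n(2t^M)$. By (5.2), $R:=|\nabla g(x)|\ge ct^{-\epsilon L}$. Put $\mathbf m=\nabla g(x)/R$. The point $z=b+r_0(\mathbf m-\mathbf n)$ lies in the inner ball at $b$, so $\langle\mathbf m,z-x\rangle\le(g(z)-g(x))/R$. Hence
$$\tfrac{r_0}2|\mathbf m-\mathbf n|^2=\langle\mathbf m,z-b\rangle=O(t^{\epsilon L}).$$
It follows that, uniformly for $w\in C_1$,
$$D_g(w,x)/R=-\langle\mathbf n,w\rangle+O(t^{2M+1}).$$
By (5.1), $-\langle\mathbf n,x_1(\tau)\rangle\ge c(\tau^M-2t^M)^2$. At $\tau=2^{1/M}t$, the left side is $O(t^{2M+1})$. Thus every $x_1(\tau)\in\Pi^g_{C_1}(x)$ satisfies
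$$\tau=(2^{1/M}+o(1))\,t.\tag{5.6}$$

By (5.4) and (5.6), a pair of alternating projections multiplies each small parameter by at least a fixed factor greater than $1$. So the iterates starting at $x_1(t)$ leave a fixed neighbourhood of $\bar x$, however small $t>0$ is. In view of (5.5), $g$ is not stable at $\bar x$. □

The von Neumann entropy is not definable in a polynomially bounded structure, so Theorem 5.1 does not apply to it. A direct computation shows that it is unstable too.

**Example 5.1.** Let $g(X)=\operatorname{tr}(X\log X-X)$ on the positive semidefinite $2\times2$ matrices. Let $X(t,a,c)$ have eigenvalue $1+t$ in the direction $(\cos a,\sin a)$ and eigenvalue $c$ in the orthogonal direction. With $k(p,q)=p\log(p/q)-p+q$, we have
$$D_g\big(X(\tau,a',c'),X(t,a,c)\big)=k(1+\tau,1+t)+k(c',c)+(1+\tau-c')\sin^2(a-a')\log\frac{1+t}c .$$
Consider the arcs $X_1(t)=X(t,t,t^3)$ and $X_2(t)=X(t,2t,t^9)$ for $0\le t\le t_0$. They are definable in $\mathbb R^{\mathbb R}_{\rm an}$ and meet at $\bar X=\operatorname{diag}(1,0)$. Put $L=\log(1/t)$. Then $D_g(\bar X,X_1(t))=O(t^2L)\to0$.

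The three terms of the formula are nonnegative. Comparison with the point of equal angle shows that a projection $X_2(\tau)$ of $X_1(t)$ has $\tau=O(t)$. In this range,
$$D_g(X_2(\tau),X_1(t))=\tfrac12(\tau-t)^2+3L(2\tau-t)^2+O(t^3L).$$
Hence
$$\tau=t\,\frac{1+12L}{1+24L}+O(t^{3/2}).$$
Put $L'=\log(1/\tau)=L+O(1)$. In the same way, a projection $X_1(\sigma)$ of $X_2(\tau)$ minimizes $\frac12(\sigma-\tau)^2+9L'(\sigma-2\tau)^2+O(\tau^3L')$. Thus
$$\sigma=\tau\,\frac{1+36L'}{1+18L'}+O(\tau^{3/2})=t\Big(1+\frac1{72L}+O(L^{-2})\Big).$$
So $\bar X$ repels the alternating projections, and $g$ is not stable at $\bar X$.

**Remark 2.** The condition $\bar x\in\operatorname{dom}g$ in Theorem 4.3 cannot be weakened to $\bar x\in\operatorname{cl}(\operatorname{dom}g)$. Take the Burg entropy on $\mathbb R^3$ and
$$C_1=\{(a,2a,1):a\ge0\},\qquad C_2=\{(a,sa,s):a\ge0,\ 1\le s\le\tfrac32\}.$$
These sets meet only at $(0,0,1)$. For $a>0$, the third coordinate of a projection of $(a,2a,1)$ onto $C_2$ minimizes $2\log(2+s)-2\log s+s$ on $[1,\frac32]$. This function does not depend on $a$, and its derivative at $s=1$ is $-1/3$. The third coordinate of the alternating sequence therefore oscillates between $1$ and values bounded away from $1$.

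**Remark 3.** The order of the arguments of $D_g$ in Corollary 4.1 is essential. Minimizing the relative entropy $D_g(x,\cdot)$ over a ray through a positive vector preserves the sum of the coordinates. Alternating such steps between two distinct rays gives cycles arbitrarily close to their common point $0$.

**Remark 4.** We do not decide stability on curved domains that are not cones, such as a ball, or for general non-ridge kernels on polyhedra.
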